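# A short proof of robust compensation of PDE actuator dynamics via the Sylvester equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear ODE plant driven through an exponentially stable regular linear system, under a non-resonance condition at the unstable eigenvalues of the plant. Natarajan proved that a state feedback built from a Sylvester equation stabilizes this cascade, and still does so when the generator $A$ of the actuator is replaced by $(1+\delta)A$ with $\delta$ small. We give a simpler proof of the whole theorem. Dividing the Sylvester term in the state transformation by $1+\delta$ cancels the unbounded part of the perturbation. Stability and robustness then follow together from one variation of constants estimate, with no Laplace transforms or $H^\infty$ stability criteria. For a detectable plant, the same device proves the companion theorem on output feedback.

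**Keywords.** PDE-ODE cascade, regular linear system, robust stabilization, Sylvester equation.

## 1 Introduction

When the input reaches a finite-dimensional plant only after passing through a delay line, a diffusive medium or a vibrating string, the system to be stabilized is a PDE-ODE cascade. Particular cascades were stabilized by backstepping in [5], [6], [12]. Natarajan [9, Theorem 3.4] treated every exponentially stable actuator that is a regular linear system (RLS), under a necessary non-resonance condition. He also showed that his feedback tolerates the unbounded perturbation $A\to(1+\delta)A$ for small $\delta$. This paper gives a simpler proof of that theorem.

The idea is already visible when all the operators are matrices. Put $a=1+\delta$ and consider
$$\dot w=Ew+FCz,\qquad \dot z=aAz+Bu .$$
The design in [9] solves $E\Pi=\Pi A+FC$, sets $p=w+\Pi z$ and takes $u=Kp$ with $E+\Pi BK$ Hurwitz. Then
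$$\dot p=(E+\Pi BK)p+\delta\,\Pi Az .$$
For a PDE actuator, $\Pi A$ is in general unbounded, and this is the difficulty in the robustness claim. We keep the feedback but differentiate a different quantity:
$$\frac{d}{dt}\big(w+a^{-1}\Pi z\big)=Ew+(FC+\Pi A)z+a^{-1}\Pi Bu=(E+a^{-1}\Pi BK)\,p. \tag{1.1}$$
Both $A$ and $C$ have disappeared. The differentiated quantity differs from $p$ by $O(\delta)\|z\|$, and the stable actuator bounds $z$ in terms of $z(0)$ and $p$. So for small $\delta$ the error can be absorbed.

The proof in [9] constructs $\Pi$ by expanding a matrix exponential into exponential polynomials, and decouples the nominal loop with Laplace transforms. It then treats the perturbed loop separately. It shows that the term containing $\Pi A$ is the output of another RLS, bounds two transfer functions in $H^\infty$, and invokes the stability theorem [16, Proposition 4.6]. None of these steps is needed here. Among related results, [2, Theorem 5.1] obtains nominal stability from a similarity of closed-loop generators. The paper [7] gives a Lyapunov design for bounded $B$ and a marginally stable plant, and [1] obtains strong stability for infinite-dimensional skew-adjoint plants. These results do not include the robustness claim.

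Several of our ingredients are known.

- The transformation $p=w+\Pi z$ and the Hautus computation are those of [9], which builds on [3] and [10].
- The integral formula for Sylvester equations is classical, see [11]. Extending the solution by means of a resolvent appears in [2, Lemma 4.1] and [7, Lemma 1].
- Removing a relatively bounded entry of an operator matrix by a similarity is standard, see [8].
- Small-gain estimates in weighted sup norms are used systematically in [4].

Our contribution is the cancellation (1.1) and the proof built on it.

Section 2 contains the background and two elementary lemmas. Section 3 proves the theorem, and then applies the same device to the output feedback result [9, Theorem 3.7]. Section 4 gives an example in which neither $B$ nor $C$ is admissible. We do not revisit the dual observer theorem of [9], which makes no robustness claim.

*Notation.* $\mathcal L(X,Y)$ is the space of bounded operators from $X$ to $Y$. Real spaces are complexified when complex scalars occur. For $\omega,T>0$ and a continuous function $f$, put
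$$\|f\|_*=\max_{0\le t\le T}e^{\omega t}\|f(t)\| .$$
The symbol $\lesssim$ means "at most a constant times". The constant may depend on the given operators and on $\omega$, but not on $T$, on the trajectory or on $\delta\in[-\frac12,\frac12]$.

## 2 Regular linear systems

We recall the standard terminology from [13], [14], [15]. Let $A$ generate a strongly continuous semigroup $\mathbb T$ on a Hilbert space $Z$, with growth bound $\omega_{\mathbb T}$. Let $Z_1$ be $D(A)$ with the graph norm and let $Z_{-1}$ be the extrapolation space. For $s\in\rho(A)$, the operator $sI-A$ extends to an isomorphism from $Z$ onto $Z_{-1}$.

An operator $B\in\mathcal L(\mathbb R^m,Z_{-1})$ is *admissible* if, for some $\kappa$,
$$\Big\|\int_0^1\mathbb T_\sigma Bf(\sigma)\,d\sigma\Big\|_Z\le\kappa\|f\|_{L^2(0,1)}\qquad\text{for all } f\in L^2(0,1). \tag{2.1}$$
An operator $C\in\mathcal L(Z_1,\mathbb R^q)$ is *admissible* if $z\mapsto C\mathbb T_\cdot z$ extends to a bounded map from $Z$ to $L^2(0,1)$. Its $\Lambda$-extension is $C_\Lambda z=\lim_{\lambda\to+\infty}C\lambda(\lambda I-A)^{-1}z$, defined wherever the limit exists. The triple $(A,B,C)$ is *regular* if $B$ and $C$ are admissible and
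$$\mathbf G(s)=C_\Lambda(sI-A)^{-1}B$$
exists on $\rho(A)$ and is bounded on $\{\operatorname{Re}s>\alpha\}$ for each $\alpha>\omega_{\mathbb T}$. In that case $(aA,B,C)$ is regular for each $a>0$. It has the semigroup $\mathbb T_{at}$, the same $C_\Lambda$ and the transfer function $a^{-1}\mathbf G(s/a)$.

The main proof uses only the following two well-posedness facts from this theory.

**(F1)** For a regular triple and $u\in L^2(0,T)$, the equation $\dot z=Az+Bu$ with $z(0)\in Z$ has a unique solution in $C([0,T];Z)\cap H^1(0,T;Z_{-1})$, given by variation of constants. It lies in $D(C_\Lambda)$ for almost every $t$. Both $z\in C([0,T];Z)$ and $C_\Lambda z\in L^2(0,T)$ depend continuously on $(z(0),u)$.

**(F2)** If $B$ is admissible and $K\in\mathcal L(Z,\mathbb R^m)$, then $A+BK$ generates a strongly continuous semigroup, whose orbits are the trajectories with $u=Kz$.

Such a feedback is *stabilizing* if this semigroup is exponentially stable. The other requirements in [9, Definition 2.1] are automatic for bounded $K$, by the standard bound $\|(sI-A)^{-1}B\|=O((\operatorname{Re}s)^{-1/2})$.

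In the two lemmas below, $(A,B,C)$ is regular, $\|\mathbb T_t\|\le M_0e^{-\gamma t}$ with $\gamma>0$, and $z$ solves
$$\dot z=aAz+Bu,\qquad a=1+\delta,\quad|\delta|\le\tfrac12 . \tag{2.2}$$

**Lemma 2.1.** *Let $\mathcal E$ be a Hurwitz matrix. Let $0<\omega<\gamma/2$ be so small that $\mathcal E+\omega I$ is Hurwitz.*

*(a) If $u$ is continuous, then $\|z\|_*\lesssim\|z(0)\|+\|u\|_*$.*

*(b) If $x,f,g$ are continuous and $\frac{d}{dt}(x-g)=\mathcal Ex+f$, then $\|x\|_*\lesssim\|x(0)\|+\|f\|_*+\|g\|_*$.*

*Proof.* (a) Extend $u$ by zero to negative times. Then
$$z(t)=\mathbb T_{at}z(0)+\frac1a\sum_{j\ge0}\mathbb T_j\int_0^1\mathbb T_\sigma B\,u\Big(t-\frac{j+\sigma}{a}\Big)d\sigma .$$
The first term has norm at most $M_0e^{-\omega t}\|z(0)\|$. By (2.1), the $j$th summand has norm at most $M_0\kappa\,e^{-\gamma j+2\omega(j+1)}e^{-\omega t}\|u\|_*$. Sum this geometric series.

(b) The function $\zeta=x-g$ solves $\dot\zeta=\mathcal E\zeta+\mathcal Eg+f$. Apply variation of constants, noting that $e^{\omega t}\|e^{\mathcal Et}\|$ is bounded and integrable. ∎

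The next lemma replaces the unbounded operator $C$ in a cascade by the bounded operator $CA^{-1}$. As usual, the block symbol $\mathcal B$ stands for the control operator whose state trajectories are the solutions of the cascade.

**Lemma 2.2.** *Let $E\in\mathbb R^{n\times n}$ and $F\in\mathbb R^{n\times q}$. Given (2.2), the equation $\dot w=Ew+FC_\Lambda z$ is equivalent to*
$$\frac{d}{dt}\big(w-a^{-1}FCA^{-1}z\big)=Ew+a^{-1}F\mathbf G(0)u. \tag{2.3}$$
*The operators*
$$\mathcal A=\begin{bmatrix}E&FC_\Lambda\\0&aA\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}0\\B\end{bmatrix},\qquad\mathcal C=\begin{bmatrix}0&C\end{bmatrix},$$
*with $D(\mathcal A)=\mathbb R^n\times D(A)$, form a regular triple on $\mathbb R^n\times Z$. Moreover $\mathcal C_\Lambda=[\,0\ \ C_\Lambda]$, and the $Z$-component of $(sI-\mathcal A)^{-1}\mathcal B$ is $(sI-aA)^{-1}B$.*

*Proof.* Applying $A^{-1}$ to (2.2) gives, in $Z$,
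$$\frac{d}{dt}A^{-1}z=az+A^{-1}Bu. \tag{2.4}$$
Suppose that $z(0)\in D(A)$ and $u\in C_c^\infty(0,\infty)$. Then $z$ is $C^1$ in $Z$, its derivative being the trajectory with data $(aAz(0),\dot u)$. Applying $C_\Lambda$ to (2.4) therefore gives
$$\frac{d}{dt}CA^{-1}z=aC_\Lambda z-\mathbf G(0)u. \tag{2.5}$$
By density and (F1), the integrated form of (2.5) holds for all data. This proves the equivalence.

In the coordinates $(w-a^{-1}FCA^{-1}z,\ z)$, the state and control operators are, by (2.3),
$$\begin{bmatrix}E&a^{-1}EFCA^{-1}\\0&aA\end{bmatrix},\qquad\begin{bmatrix}a^{-1}F\mathbf G(0)\\B\end{bmatrix}.$$
The first is a bounded perturbation of $\operatorname{diag}(0,aA)$. So it is a generator, with extrapolation space $\mathbb R^n\times Z_{-1}$. The second maps into this space. It is admissible because, by (F1), $(w(1),z(1))$ depends continuously on $u\in L^2(0,1)$.

Since these operators are triangular and $E$ is a matrix, $\rho(\mathcal A)=\rho(E)\cap\rho(aA)$, and the semigroup and the resolvent act on the $Z$-component as those of $aA$ do. This gives the last sentence of the lemma and the admissibility of $\mathcal C$. It also shows that the growth bound is at least that of $aA$ and that the transfer function is $a^{-1}\mathbf G(s/a)$. Hence the triple is regular. ∎

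## 3 ODE plant with PDE actuator

Let $(A,B,C)$ be a regular triple, $E\in\mathbb R^{n\times n}$ and $F\in\mathbb R^{n\times q}$. The plant and the actuator are
$$\dot w=Ew+FC_\Lambda z,\qquad\dot z=(1+\delta)Az+Bu, \tag{3.1}$$
and $\delta=0$ is the nominal system. Choose coordinates in which
$$E=\begin{bmatrix}E_1&0\\0&E_2\end{bmatrix},\qquad F=\begin{bmatrix}F_1\\F_2\end{bmatrix},\qquad w=\begin{bmatrix}w_1\\w_2\end{bmatrix},$$
where $E_1\in\mathbb R^{n_1\times n_1}$ has its spectrum in $\{\operatorname{Re}s\ge0\}$ and $E_2\in\mathbb R^{n_2\times n_2}$ is Hurwitz. Throughout, $|\delta|\le\frac12$, $a=1+\delta$ and $\varepsilon=1-a^{-1}$, so that $|\varepsilon|\le2|\delta|$. The hypotheses are those of [9].

**Assumption 3.1.** $\mathbb T$ is exponentially stable.

**Assumption 3.2.** If $v\in\mathbb C^{n_1}\setminus\{0\}$ and $v^\top E_1=\lambda v^\top$, then $v^\top F_1\mathbf G(\lambda)\ne0$.

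In [9] the vector $v$ is printed as real, but the Hautus test used there needs complex vectors. With real vectors only, the unstabilizable plant $E=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $F=0$ would satisfy the condition vacuously.

We first solve the Sylvester equation and justify the cancellation (1.1).

**Lemma 3.3.** *Under Assumption 3.1 there is a $P\in\mathcal L(Z,\mathbb R^{n_1})$, with a linear extension to $AD(C_\Lambda)\supset Z+B\mathbb R^m$, such that*
$$E_1Px=PAx+F_1C_\Lambda x\qquad\text{for all }x\in D(C_\Lambda). \tag{3.2}$$
*Along every trajectory of (3.1),*
$$\frac{d}{dt}\big(w_1+a^{-1}Pz\big)=E_1(w_1+Pz)+a^{-1}PBu. \tag{3.3}$$

*Proof.* Since $e^{-E_1t}$ grows at most polynomially, the formulas
$$Rx=\int_0^\infty e^{-E_1t}F_1CA^{-1}\mathbb T_tx\,dt,\qquad P=E_1R-F_1CA^{-1}$$
define bounded operators on $Z$. For $x\in D(A)$, integrating the derivative of the integrand gives $RAx-E_1Rx=-F_1CA^{-1}x$. Thus $R=PA^{-1}$, and on $Z$ we have
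$$P=(E_1P-F_1C_\Lambda)A^{-1}.$$
The right side is defined on all of $AD(C_\Lambda)$, and we use it to extend $P$. This gives (3.2) and $PB=E_1PA^{-1}B+F_1\mathbf G(0)$.

To obtain (3.3), multiply (2.4) by $a^{-1}E_1P$ and add the result to the $w_1$-component of (2.3). ∎

We can now prove the main result.

**Theorem 3.4** (Natarajan [9, Theorem 3.4]). *Let Assumption 3.1 hold, and on $X=\mathbb R^{n_2}\times Z$ put*
$$A_1=\begin{bmatrix}E_2&F_2C_\Lambda\\0&A\end{bmatrix},\qquad B_1=\begin{bmatrix}0\\B\end{bmatrix},\qquad C_1=\begin{bmatrix}0&C\end{bmatrix}.$$

*(i) $A_1$ generates an exponentially stable semigroup $\mathbb S$, and $(A_1,B_1,C_1)$ is a regular triple. In particular, $B_1$ and $C_1$ are admissible. There is a unique linear map $\Pi:A_1D(C_{1\Lambda})\to\mathbb R^{n_1}$, bounded on $X$, such that*
$$E_1\Pi x=\Pi A_1x+F_1C_{1\Lambda}x\qquad\text{for all }x\in D(C_{1\Lambda}). \tag{3.4}$$
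*It satisfies $\Pi B_1\in\mathcal L(\mathbb R^m,\mathbb R^{n_1})$.*

*Now let Assumption 3.2 hold as well.*

*(ii) The pair $(E_1,\Pi B_1)$ is stabilizable.*

*(iii) For each $K$ with $E_1+\Pi B_1K$ Hurwitz there is a $\delta_0>0$ such that the feedback $u=Kw_1+K\Pi[\,w_2\ \ z\,]^\top$ stabilizes (3.1) whenever $|\delta|\le\delta_0$, and in particular for $\delta=0$. Indeed, for some $M,\omega>0$ independent of such $\delta$,*
$$\|w(t)\|+\|z(t)\|\le Me^{-\omega t}\big(\|w(0)\|+\|z(0)\|\big)\qquad\text{for all }t\ge0. \tag{3.5}$$

*Proof.* (i) Lemma 2.2, applied to $E_2,F_2$ with $a=1$, shows that $A_1$ is a generator and that the triple is regular. Apply Lemma 2.1(a) to $z$ and Lemma 2.1(b) to the $w_2$-component of (2.3). For small $\omega$ and every continuous input to (3.1), this gives
$$\|w_2\|_*+\|z\|_*\lesssim\|w_2(0)\|+\|z(0)\|+\|u\|_* . \tag{3.6}$$
Taking $u=0$ and $\delta=0$ shows that $\mathbb S$ is exponentially stable.

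By (3.2), the operator $\Pi=[\,0\ \ P\,]$ satisfies (3.4) on $D(A_1)$. As before, the formula $\Pi=(E_1\Pi-F_1C_{1\Lambda})A_1^{-1}$ extends it so that (3.4) holds on $D(C_{1\Lambda})$. The $Z$-component of $A_1^{-1}B_1$ is $A^{-1}B$, so $\Pi B_1=PB$. The difference $\Delta$ of two solutions satisfies $\Delta x=e^{-E_1t}\Delta\mathbb S_tx\to0$ for $x\in D(A_1)$. Hence it vanishes on $X$ and then, by (3.4), everywhere.

(ii) Let $v\neq0$ and $v^\top E_1=\lambda v^\top$. Multiplying (3.2) by $v^\top$ gives $v^\top P(\lambda I-A)x=v^\top F_1C_\Lambda x$. Taking for $x$ the columns of $(\lambda I-A)^{-1}B$, we get
$$v^\top PB=v^\top F_1\mathbf G(\lambda). \tag{3.7}$$
The right side is nonzero by Assumption 3.2, so the Hautus test gives stabilizability.

(iii) The feedback is bounded, so the closed loop defines a semigroup by Lemma 2.2 and (F2). Along one of its orbits put $p=w_1+Pz$ and $N=\|w(0)\|+\|z(0)\|$. Then $u=Kp$, and (3.3) reads
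$$\frac{d}{dt}(p-\varepsilon Pz)=(E_1+PBK)p-\varepsilon PBKp .$$
Fix $\omega$ small enough for Lemma 2.1 to apply to both $E_2$ and $E_1+PBK$. Parts (b) and (a) of that lemma give
$$\|p\|_*\lesssim N+|\delta|\big(\|z\|_*+\|p\|_*\big)\lesssim N+|\delta|\,\|p\|_* .$$
Since $T<\infty$, the quantity $\|p\|_*$ is finite. For $|\delta|\le\delta_0$, with $\delta_0$ independent of $T$ and of the orbit, we can therefore absorb the last term and obtain $\|p\|_*\lesssim N$. By (3.6) the same bound holds for $w_2$ and $z$, and hence for $w_1=p-Pz$. As $T$ is arbitrary, this is (3.5). ∎

The same identities show that Assumption 3.2 is necessary, as stated in [9, Proposition 3.5]. If it fails at $(\lambda,v)$, then for $\delta=0$ equations (3.3) and (3.7) give $v^\top p(t)=e^{\lambda t}v^\top p(0)$ for every input.

The remainder of the paper is not needed for Theorem 3.4. We turn to output feedback, with the measurement $y=Gw+HC_\Lambda z$ for matrices $G$ and $H$. Here we need one more well-posedness fact, from [15], [16].

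**(F3)** The feedback interconnection of two RLSs with zero feedthrough is an RLS if the product of their transfer functions tends to zero as $\operatorname{Re}s\to\infty$.

**Theorem 3.5** (Natarajan [9, Theorem 3.7]). *Let Assumptions 3.1 and 3.2 hold, and let $K$ and $L$ be such that $E_1+PBK$ and $E+LG$ are Hurwitz. Then the controller*
$$\dot{\tilde w}=E\tilde w+FC_\Lambda\tilde z+L(G\tilde w+HC_\Lambda\tilde z-y),\qquad\dot{\tilde z}=A\tilde z+Bu,\qquad u=K(\tilde w_1+P\tilde z),$$
*with input $y$ and output $u$, is an RLS. For all sufficiently small $|\delta|$, including $\delta=0$, its interconnection with (3.1) is an exponentially stable RLS.*

*Proof.* By Lemma 2.2, applied to $E+LG$ and $F+LH$, and by (F2), the state operator of the controller is a generator. Its control and observation operators are bounded, so it is an RLS whose transfer function tends to zero as $\operatorname{Re}s\to\infty$. The cascade with output $y$ is an RLS by Lemma 2.2. So (F3) applies.

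Let $N$ be the norm of the closed-loop initial state, and let $L_1$ consist of the first $n_1$ rows of $L$. Put
$$\eta=\begin{bmatrix}\tilde w_1+P\tilde z\\\tilde w-w\end{bmatrix},\qquad\mathcal E=\begin{bmatrix}E_1+PBK&L_1G\\0&E+LG\end{bmatrix},\qquad\mathcal F=\begin{bmatrix}L_1H\\F+LH\end{bmatrix}.$$
The matrix $\mathcal E$ is Hurwitz. Fix $\omega$ as in Lemma 2.1 for $\mathcal E$ and $E_2$. The computation giving (3.3), with $a=1$ and the injection term added, shows that $\dot\eta=\mathcal E\eta+\mathcal F(C_\Lambda\tilde z-C_\Lambda z)$.

Again we divide the perturbed state by $a$. With $g=CA^{-1}(\tilde z-a^{-1}z)$, identity (2.5) gives
$$\frac{d}{dt}(\eta-\mathcal Fg)=\mathcal E\eta+\varepsilon\mathcal F\mathbf G(0)u. \tag{3.8}$$

It remains to bound $g$. By (2.1) and the Riesz representation theorem on each interval $[j,j+1]$, there is a matrix function $k$ with
$$CA^{-1}\int_0^t\mathbb T_\sigma Bf(\sigma)\,d\sigma=\int_0^tk(\sigma)f(\sigma)\,d\sigma,\qquad\|k\|_{L^2(j,j+1)}\lesssim e^{-\gamma j}.$$
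So the part of $g$ due to $u$ is the convolution of $u$ with $k(\sigma)-a^{-1}k(a\sigma)$. Consequently
$$\|g\|_*\lesssim N+\theta(a)\|u\|_*,\qquad\theta(a)=\int_0^\infty e^{\omega\sigma}\|k(\sigma)-a^{-1}k(a\sigma)\|\,d\sigma .$$
We have $\theta(a)\to0$ as $a\to1$. This is clear for continuous $k$ with compact support. It follows in general by density, since $\theta(a)\le5\int_0^\infty e^{2\omega\sigma}\|k(\sigma)\|\,d\sigma<\infty$.

As $\|u\|_*\lesssim\|\eta\|_*$, Lemma 2.1(b) applied to (3.8) gives
$$\|\eta\|_*\lesssim N+\big(\theta(a)+|\delta|\big)\|\eta\|_* .$$
Hence $\|\eta\|_*\lesssim N$ for small $|\delta|$. Lemma 2.1(a) and (3.6) then bound $\tilde z$, $z$ and $w_2$ in the same way. Together with $\eta$, these bound the whole state. ∎

**Remark 3.6.** The estimate (3.5) needs less than regularity. Keep Assumptions 3.1 and 3.2. Suppose only that $C\in\mathcal L(Z_1,\mathbb R^q)$, that $\mathbf G(0)$ exists, and that either $B$ is admissible or
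$$\int_0^1\|\mathbb T_tB\|_{\mathcal L(\mathbb R^m,Z)}\,dt<\infty. \tag{3.9}$$
Then $\mathbf G$ exists on $\rho(A)$ by the resolvent identity. Take (2.3) as the meaning of the plant equation.

The map $u\mapsto\int_0^t\mathbb T_{a\sigma}Bu(t-\sigma)\,d\sigma$ sends $C[0,\tau]$ to $C([0,\tau];Z)$, with norm tending to zero as $\tau\to0$. By contraction on consecutive short intervals, the loop with $u=K(w_1+Pz)$ has a unique continuous solution for each initial state. Lemma 2.1 uses (2.1) only with the sup norm of $f$ on the right, and this weaker bound follows from (3.9). Lemma 3.3, (3.6), (3.7) and the absorption argument use no other admissibility. Hence $(E_1,PB)$ is stabilizable, and (3.5) holds for small $|\delta|$ whenever $E_1+PBK$ is Hurwitz.

## 4 Illustrative example

Let $\mu>0$ and consider a scalar plant driven by the flux of a heat equation on $(0,1)$:
$$\dot w=\mu^2w+z_x(0,t),\qquad z_t=z_{xx},\qquad z(0,t)=0,\qquad z(1,t)=u(t).$$
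Neumann interconnections of this type were treated by backstepping in [12]. As noted in [9, Section 6], they lie outside the framework of that paper.

Here $Z=L^2(0,1)$, $A$ is the Dirichlet Laplacian, $Cz=z'(0)$, and for $s>0$
$$(sI-A)^{-1}B=\psi_s,\qquad\psi_s(x)=\frac{\sinh(\sqrt s\,x)}{\sinh\sqrt s}.$$
The functional $C(sI-A)^{-1}$ is the inner product with $\psi_s(1-x)$. As $s\to\infty$, the norm $\|\psi_s\|$ is of exact order $s^{-1/4}$, whereas admissibility would force $O(s^{-1/2})$. So neither $B$ nor $C$ is admissible.

However,
$$\|\mathbb T_tB\|^2=\sum_{j\ge1}2j^2\pi^2e^{-2j^2\pi^2t}=O(t^{-3/2}),$$
so (3.9) holds. The resolvent identity gives $\lambda(\lambda I-A)^{-1}\psi_s=\frac{\lambda}{\lambda-s}(\psi_s-\psi_\lambda)$. Since $\psi_\lambda'(0)\to0$, it follows that $\mathbf G(s)=\sqrt s/\sinh\sqrt s$. This is nonzero at $s=\mu^2$, so Remark 3.6 applies.

We have $P=C(\mu^2I-A)^{-1}$ and $PB=\mu/\sinh\mu$. The feedback
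$$u=-\frac{\mu^2+1}{\mu}\Big(w\sinh\mu+\int_0^1\sinh\big(\mu(1-x)\big)\,z(x)\,dx\Big)$$
gives $E_1+PBK=-1$. With solutions understood as in Remark 3.6, it stabilizes the cascade exponentially in $\mathbb R\times L^2(0,1)$. It continues to do so when $A$ is replaced by $(1+\delta)A$ in (3.1) with $|\delta|$ small.

## 5 Conclusions and future work

In the variable $w_1+(1+\delta)^{-1}Pz$, the perturbation $\delta A$ produces only bounded error terms of size $O(\delta)$. Nominal and robust stabilization therefore reduce to a single estimate. The cancellation depends on the perturbation being a scalar multiple of $A$. It would be interesting to find a similar argument for spatially varying errors in the coefficients of the PDE.
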